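# A Complexity Dichotomy for Linear Chance Constraints with Independent Piecewise Analytic Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which distributions of independent perturbations the probability of violating a linear constraint can be computed within accuracy $\epsilon$ in time polynomial in the length of the data and in $\log(1/\epsilon)$. We answer this for identically distributed perturbations with a piecewise analytic distribution, assuming finitely many rational singular points (atoms or power type singularities), smooth tails and an efficiently computable density. With at most one singular point, the probability is computable in polynomial time, even for a fixed number of joint constraints. With two or more, it is #P-hard. The same dichotomy holds for Conditional Value at Risk, if a moment of order greater than one is finite and the risk level is part of the input. For symmetric log-concave distributions in this class, it also holds for solving linear programs with individual chance constraints whose risks, given in the input, are below $1/2$. The algorithm applies to a wider class, which includes the log-normal distribution and some nondegenerate distributions with bounded support.

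**Key words:** chance constraints, Conditional Value at Risk, computational complexity, #P-hardness, characteristic functions, singular support.

## 1 Introduction

This paper concerns linear programs with individual chance constraints,

$$\operatorname*{Min}_{x\in X}\ c^Tx\ \text{ subject to }\ \mathrm{Prob}\Big\{z^l_0[x]+\sum_{j=1}^d\xi_jz^l_j[x]>0\Big\}\le\alpha_l,\quad l=1,\dots,m. \tag{1.1}$$

The set $X$ is a nonempty polytope, the vectors $z^l[x]\in\mathbb R^{d+1}$ are affine in $x$, all data are rational, and $\xi_1,\dots,\xi_d$ are independent. Testing a candidate solution amounts to evaluating

$$p(z):=\mathrm{Prob}\{Z>0\},\qquad Z:=z_0+\sum_{j=1}^dz_j\xi_j. \tag{1.2}$$

The requirement $p(z)\le\alpha$ is equivalent to $\mathrm{VaR}_{1-\alpha}(Z)\le0$, and its standard convex substitute is $\mathrm{CVaR}_{1-\alpha}(Z)\le0$, where

$$\mathrm{VaR}_{1-\alpha}(Z):=\min\{t:\mathrm{Prob}\{Z>t\}\le\alpha\},\qquad \mathrm{CVaR}_{1-\alpha}(Z):=\min_t\big\{t+\alpha^{-1}\mathbb E[Z-t]_+\big\}. \tag{1.3}$$

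We call a quantity *efficiently computable* if a deterministic algorithm finds it within absolute accuracy $\epsilon$ in time polynomial in the bit length of the data and in $\log(1/\epsilon)$. We call it *#P-hard* if an oracle for this approximation task allows one to solve a #P-complete problem in polynomial time. Risk levels always count as data.

Nemirovski and Shapiro [16] developed the Bernstein approximation in order to avoid evaluating (1.2) and (1.3). They show that CVaR is the tightest member of their family of convex approximations, but leave open how to compute it, even for simple independent perturbations. In the response to referees attached to their manuscript they add that convexity alone is not enough. For uniform perturbations and risks at most $1/2$ the feasible set is convex, yet $p(z)$ is hard to compute. For normal perturbations there is no difficulty at all. This suggests the following question.

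> (?) *Which property of the distribution of the $\xi_j$ decides whether $p(z)$ and CVaR are efficiently computable?*

The results known to us concern particular distributions. Computing $p(z)$ is #P-hard for uniform perturbations, by Dyer and Frieze [5] and Khachiyan [12], and for Bernoulli ones, by Kleinberg, Rabani and Tardos [13]. Hanasusanto, Kuhn and Wiesemann [9] proved hardness of $\mathbb E[Z]_+$ in the uniform case. These proofs use the discrete or piecewise polynomial form of the distribution of $Z$.

The normal and exponential cases are easy because of closed formulas (see, e.g., [1]), and there are special methods for chi-square variables [11, 2]. Numerical inversion of characteristic functions applies more widely and has been used for chance constraints [18]. However, the ratios of the weights $z_j$ can be exponentially large, and characteristic functions can decay slowly, so quadrature on a uniform grid does not in general run in polynomial time. Approximation schemes such as [15] take time polynomial in $1/\epsilon$ and do not address (?).

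In this paper we answer (?) for piecewise analytic distributions satisfying assumptions A1–A3 of section 5, namely rational singular points of power type, smooth tails and a computable density. The deciding property is the *number of points at which the distribution fails to have an analytic density*. One such point is harmless, and two make the problem #P-hard. Thus the gamma, Weibull, Laplace, logistic and Student distributions are tractable, while the beta and triangular ones are hard. A normal distribution remains tractable when truncated on one side, and becomes hard when truncated on both.

The reason is that the distribution of $Z$ can be singular only at points $z_0+\sum_jz_jy_j$, where each $y_j$ is a singular point of $\xi_j$. If there is just one such sum, we show that the distribution is smooth on a logarithmic scale around it, with bounds independent of the weights. Otherwise there can be exponentially many, and we show that their multiplicities can be measured.

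The idea of reading subset sums off the singularities underlies the proofs for the uniform case, including the one attached to [16]. Our smoothness condition is a quantitative form of conormality, and localized Fourier transforms are the usual test for singularities; for both see Hörmander [10]. The treatment of oscillatory integrals follows the idea of Filon [7].

Section 2 introduces regular distributions and the computational tools. Section 3 gives the algorithm and its consequences for optimization, and section 4 gives the hardness proof. Section 5 combines them into the dichotomy and lists examples. One analytic lemma is proved in the Appendix.

## 2 Regular distributions

Fix positive integers $L,\sigma$ and a number $\eta\in(0,1]$. We call a random variable *regular* if its distribution is the sum of an atom at the origin and a measure with a density $f$ which is $C^\infty$ outside the origin and satisfies

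$$|t^{k+1}f^{(k)}(t)|\le L^{k+1}(k!)^\sigma\min\{|t|^\eta,|t|^{-\eta}\},\qquad t\ne0,\quad k=0,1,\dots \tag{2.1}$$

Either of the two parts may vanish. In complexity bounds, $L,\sigma,\eta$ are constants.

By Cauchy's estimates, (2.1) holds with $\sigma=1$ and some $L$ whenever $f$ extends holomorphically from each half-axis to a sector around it, with $|tf(t)|=O(\min\{|t|^\eta,|t|^{-\eta}\})$ in the sector.

Both halves of the paper rest on the next lemma, whose bound does not involve the weights. Throughout, $\mathrm i$ is the imaginary unit.

**Lemma 2.1** *Let $\zeta_1,\dots,\zeta_d$ be independent and regular, and let $W=\sum_ja_j\zeta_j$ with arbitrary real $a_j$. Let $H(t)$ be either $\mathrm{Prob}\{W>t\}$ or $\mathbb Ee^{\mathrm itW}$. Then $H$ is $C^\infty$ outside the origin, and*

$$|t^kH^{(k)}(t)|\le(\Lambda k^{\sigma+1})^k,\qquad t\neq0,\ k\ge1,\qquad \Lambda:=d\lceil16L^2/\eta\rceil. \tag{2.2}$$

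**Proof.** Put $\theta:=t\,d/dt$. For a regular variable $\zeta$ with density $f$, let $h_\pm(v):=e^vf(\pm e^v)$. The identity

$$\theta(t^{j+1}f^{(j)})=(j+1)t^{j+1}f^{(j)}+t^{j+2}f^{(j+1)}$$

shows that $\theta^k(tf)$ is a combination of the functions $t^{j+1}f^{(j)}$, $j\le k$, with nonnegative coefficients of sum at most $(k+1)!$. Hence, for $k\ge1$,

$$\|h_+^{(k)}\|_1+\|h_-^{(k)}\|_1\le\frac4\eta(k+1)!\,L^{k+1}(k!)^\sigma\le(L_1k^{\sigma+1})^k,\qquad L_1:=8L^2/\eta.$$

Multiplying $\zeta$ by $e^u$ translates $h_\pm$ by $u$ and leaves the atom in place. So the distribution of $e^u\zeta$ is a $C^\infty$ function of $u$ in the total variation norm, and its $k$-th derivative has norm at most $(L_1k^{\sigma+1})^k$. By the Leibniz rule, the $k$-th derivative of the product distribution of $(e^u\zeta_1,\dots,e^u\zeta_d)$ has norm at most $(dL_1k^{\sigma+1})^k$.

The same bound therefore holds for the derivatives of $\mathbb Eg(e^uW)$, for every Borel function $g$ with $|g|\le1$. Take $g(w)=e^{\pm\mathrm iw}$, or the indicator of $\{w>\pm1\}$. In either case we get $|\theta^jH|\le Y^j$ for $j\le k$, where $Y:=dL_1k^{\sigma+1}$. Since $t^kH^{(k)}=\theta(\theta-1)\cdots(\theta-k+1)H$, it follows that $|t^kH^{(k)}|\le(Y+k)^k\le(2Y)^k$. ■

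Functions obeying such bounds have short descriptions. Below, piecewise polynomials have rational breakpoints, and their coefficients have rational real and imaginary parts.

**Lemma 2.2** *Let $I=\pm[2^N,2^{N+1}]$ with integer $N$, let $B\ge2$ and $\Lambda\ge1$ be integers, and suppose that $|H|\le B$ and $|t^kH^{(k)}(t)|\le B(\Lambda k^{\sigma+1})^k$ on $I$ for all $k\ge1$. Given an oracle for approximate values of $H$, one can build a piecewise polynomial within $\epsilon$ of $H$ on $I$. The running time and the number of digits requested are polynomial in $|N|$, $\log B$, $\Lambda$ and $\log(1/\epsilon)$.*

**Proof.** Take the least $k\ge2$ with $B2^{-k}\le\epsilon/4$. Split $I$ into $2\Lambda k^{\sigma+1}$ equal parts, and interpolate $H$ at $k$ equidistant nodes in each part. If $\lambda$ is the length of a part, the real and imaginary parts of the remainder are at most $\lambda^k\max_I|H^{(k)}|\le B2^{-k}$. The Lagrange basis polynomials are bounded by $k^k$ on the part, so it suffices to know the values at the nodes within $\epsilon/(2k^{k+1})$. ■

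**Lemma 2.3** *For fixed $m$, the integral $\int_\Delta Q(\omega)e^{\mathrm ib^T\omega}d\omega$ is efficiently computable from a rational polytope $\Delta\subset\mathbb R^m$, a rational vector $b$ and the full list of coefficients of a polynomial $Q$.*

**Proof.** Triangulate $\Delta$, which takes polynomial time in fixed dimension, and map each simplex affinely onto $\{0\le y_1\le\dots\le y_m\le1\}$. Integrate one variable at a time. A primitive of $Q(y)e^{\mathrm iay}$ is a polynomial if $a=0$, and otherwise is

$$e^{\mathrm iay}\sum_{j\ge0}(-1)^jQ^{(j)}(y)(\mathrm ia)^{-j-1}.$$

After $m$ steps each simplex contributes at most $2^m$ terms $\beta e^{\mathrm i\vartheta}$, where $\vartheta$, $\operatorname{Re}\beta$ and $\operatorname{Im}\beta$ are rationals of polynomial length. Such terms are efficiently computable. ■

## 3 Efficient evaluation of chance constraints

In this section $\xi_1,\dots,\xi_d$ are independent and regular with common constants, but need not be identically distributed. We assume that their densities $f_j$ are efficiently computable at nonzero rational points, with a common bound on the running time. Rational shifts of regular variables are covered too, since a shift can be absorbed in $z_0$.

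**Theorem 3.1** *Under these assumptions, for every fixed $m$ the probability*

$$\mathrm{Prob}\Big\{Z_l:=z_0^l+\sum_{j=1}^dz_j^l\xi_j\le0,\ \ l=1,\dots,m\Big\} \tag{3.1}$$

*is efficiently computable.*

**Proof.** "Polynomial" means polynomial in the length of the data and in $\log(1/\epsilon)$.

$1^0$. Put $C:=2L/\eta$. By (2.1) with $k=0$, for $0<\delta\le1$ and every interval $I$ of length $\delta$,

$$\mathrm{Prob}\{\xi_j\in I\setminus\{0\}\}\le C\delta^\eta,\qquad\mathrm{Prob}\{|\xi_j|>1/\delta\}\le C\delta^\eta. \tag{3.2}$$

Consider the characteristic function

$$\varphi_j(s)=1+\int(e^{\mathrm ist}-1)f_j(t)\,dt.$$

Restricting the integral to $2^{-N}\le|t|\le2^N$ changes it by at most $4C2^{-N\eta}$. This domain consists of $4N$ dyadic segments, and Lemma 2.2 applies to $f_j$ on each of them. By Lemma 2.3, $\varphi_j(s)$ is efficiently computable at rational $s$. Also, (3.2) gives

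$$|1-\varphi_j(s)|\le|s|^{1/2}+2C|s|^{\eta/2},\qquad|s|\le1.$$

We can therefore build in polynomial time a piecewise polynomial within $2^{-N}$ of $\varphi_j$ on $[-2^N,2^N]$, for any polynomially bounded $N$. We use the constant $1$ near the origin, and Lemmas 2.1 and 2.2 elsewhere.

$2^0$. Choose $\ell$ so that all nonzero $|z_j^l|$ lie in $[2^{-\ell},2^\ell]$, and let $\delta<2^{-\ell}/(d+1)$ be a power of $2$. Let $h$ be the continuous function which equals $1$ on $[-1/\delta,0]$, vanishes outside $[-1/\delta-\delta,\delta]$, and is linear on the two remaining segments.

If $0<Z_l<\delta$, then $z_j^l\xi_j\ne0$ for some $j$. Given the other perturbations, this $\xi_j$ lies in an interval of length at most $2^\ell\delta$. If $Z_l<-1/\delta$, then $|\xi_j|>((d+1)2^\ell\delta)^{-1}$ for some $j$. By (3.2), the quantity $\mathbb E\prod_lh(Z_l)$ differs from (3.1) by at most

$$2mdC\big((d+1)2^\ell\delta\big)^\eta.$$

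We make this at most $\epsilon/3$, keeping $\log(1/\delta)$ polynomial.

$3^0$. We have

$$\widehat h(s):=\int h(t)e^{-\mathrm ist}dt=\frac{1+e^{\mathrm is/\delta}-e^{\mathrm is(\delta+1/\delta)}-e^{-\mathrm is\delta}}{\delta s^2},\qquad|\widehat h(s)|\le\frac4\delta\min\{1,s^{-2}\}.$$

Writing $z_j:=(z_j^1,\dots,z_j^m)$, Fourier inversion gives

$$\mathbb E\prod_lh(Z_l)=(2\pi)^{-m}\int_{\mathbb R^m}e^{\mathrm i\omega^Tz_0}\prod_{l=1}^m\widehat h(\omega_l)\prod_{j=1}^d\varphi_j(\omega^Tz_j)\,d\omega. \tag{3.3}$$

Restrict the integral to the set where $2^{-N}\le|\omega_l|\le2^N$ for all $l$. The error is at most $m(16/\delta)^m2^{-N}$, which is at most $\epsilon/3$ for a polynomially bounded $N$.

$4^0$. Expand the numerators of the $\widehat h(\omega_l)$. The integrand becomes a combination of $4^m$ functions

$$e^{\mathrm ib^T\omega}\prod_l\omega_l^{-2}\prod_j\varphi_j(\omega^Tz_j)$$

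with rational $b$ and coefficients $\pm\delta^{-m}$. Replace $s^{-2}$ and each $\varphi_j(s)$ by piecewise polynomials, using Lemma 2.2 and $1^0$. The factors and the volume of the domain are at most exponentially large, so polynomially many correct digits keep the resulting error below $\epsilon/6$.

Each breakpoint $s$ defines a hyperplane $\omega_l=s$ or $\omega^Tz_j=s$; factors with $z_j=0$ are omitted. Since $m$ is fixed, these hyperplanes cut the domain into polynomially many polytopes, which can be listed in polynomial time. On each polytope the integrand is $e^{\mathrm ib^T\omega}$ times a polynomial of polynomial degree. Lemma 2.3 gives the sum of the integrals within $\epsilon/6$. ■

**Remark 3.1** The number of rows must be kept fixed. Let the $\xi_j$ have a common atomless distribution, and let $\prec$ be a partial order on $\{1,\dots,d\}$. Then $d!\,\mathrm{Prob}\{\xi_j\le\xi_k\text{ whenever }j\prec k\}$ is the number of linear extensions of $\prec$, and counting these is #P-complete [4].

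### 3.1 What can be optimized?

We use two known facts.

**(F1)** A convex function on $\mathbb R^n$, given by an oracle for approximate values and a Lipschitz constant, can be minimized within $\epsilon$ over a nonempty rational polytope in time polynomial in the length of the data and in $\log(1/\epsilon)$. This follows from [8, Theorem 4.3.13], applied in the affine hull of the polytope.

**(F2)** If $\xi$ has an even log-concave density and $\alpha<1/2$, then $\mathrm{VaR}_{1-\alpha}(Z)$ is convex in $z$. This is a form of the Meyer–Reisner theorem on floating bodies; see [14, 3].

For a feasible problem $\min\{c^Tx:x\in X,\ g_l(x)\le0,\ l\le m\}$ with optimal value $\mathrm{Opt}$, an *$\epsilon$-solution* is a point $x\in X$ with $c^Tx\le\mathrm{Opt}+\epsilon$ and all $g_l(x)\le\epsilon$. For (1.1), $g_l$ is the Value at Risk of the $l$-th constraint. For its CVaR approximation, $g_l$ is the Conditional Value at Risk. Here $m$ is part of the input.

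**Proposition 3.1** *Assume in addition that $\mathbb E|\xi_j|^{1+\eta}\le L$ for all $j$.*

(i) *$\mathrm{CVaR}_{1-\alpha}(Z)$ is efficiently computable. If the CVaR approximation of* (1.1) *is feasible, an $\epsilon$-solution of it can be found in polynomial time.*

(ii) *Suppose that the $\xi_j$ have even log-concave densities and all $\alpha_l<1/2$. If* (1.1) *is feasible, an $\epsilon$-solution of* (1.1) *itself can be found in polynomial time.*

**Proof.** To evaluate the two risk measures we may assume $z_0=0$ and $z\ne0$. Let $G(t):=\mathrm{Prob}\{Z>t\}$ and $R:=L\sum_j|z_j|$, so that $\mathbb E|Z|^{1+\eta}\le R^{1+\eta}$.

(i) In the formula $\mathbb E[Z-t]_+=\int_t^\infty G(s)\,ds$, the regions $|s|<2^{-N}$ and $s>2^N$ contribute at most $2^{1-N}+R^{1+\eta}2^{-N\eta}/\eta$. Elsewhere we replace $G$ by a piecewise polynomial, using Theorem 3.1 and Lemmas 2.1 and 2.2. So this expectation is efficiently computable.

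The function minimized in the definition of CVaR is convex with Lipschitz constant $1/\alpha$. Its minimizer $\mathrm{VaR}_{1-\alpha}(Z)$ has modulus at most $R/\min\{\alpha,1-\alpha\}$. By (F1), CVaR is efficiently computable.

The functions $g_l$ are convex, with Lipschitz constants of polynomial length. Apply (F1) to $\max\{c^Tx-v,g_1(x),\dots,g_m(x)\}$. Its minimum over $X$ is nonpositive when $v\ge\mathrm{Opt}$, and bisection in $v$ yields an $\epsilon$-solution.

(ii) Let $q:=\mathrm{VaR}_{1-\alpha}(Z)$, so that $0<q\le\bar q:=R/\alpha$. The function $G$ is log-concave, with $G(0)=1/2$ and $G(q)=\alpha$. It therefore lies above $\alpha(2\alpha)^{(t-q)/q}$ on $[0,q]$ and below it on $[q,\infty)$. For $t\ge0$ and $\epsilon\le\bar q$ we obtain

$$|t-q|\ge\epsilon\ \Longrightarrow\ |G(t)-\alpha|\ge\alpha\big(1-(2\alpha)^{\epsilon/\bar q}\big)\ge\alpha(1-2\alpha)\epsilon/\bar q.$$

Thus polynomially many digits of $G(t)$ either reveal the sign of $t-q$ or certify $|t-q|<\epsilon$, and bisection computes $q$ efficiently. By (F2), homogeneity and the bound $q\le R/\alpha$, the functions $g_l$ are convex with Lipschitz constants of polynomial length. We finish as in (i). ■

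## 4 The case of several singular points

### 4.1 Assumptions and construction

Now let the $\xi_j$ be independent with a fixed common distribution $P$. We assume the following.

**B1.** $P$ is a mixture, with positive weights $\pi_1,\dots,\pi_r$, of the distributions of $s_\nu+\zeta_\nu$, $\nu=1,\dots,r$. Here $r\ge2$, the numbers $s_1<\dots<s_r$ are rational, and the $\zeta_\nu$ are regular.

**B2.** For $\nu=1,2$ there are a complex $b_\nu\ne0$ and a real $\gamma_\nu\ge0$ such that

$$\mathbb Ee^{\mathrm i\omega\zeta_\nu}=b_\nu\omega^{-\gamma_\nu}\big(1+O(\omega^{-\eta})\big),\qquad\omega\to+\infty. \tag{4.1}$$

Using the same $\eta$ in (2.1) and (4.1) is no restriction, since both remain true when $\eta$ decreases. No computability of the densities, or of $\pi_\nu,b_\nu,\gamma_\nu$, is required. After a rational affine change of the perturbations we may assume $s_1=0$ and $s_2=1$. Constants in $O(\cdot)$ below depend only on $P$.

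We reduce from counting perfect matchings in a bipartite graph, which is #P-complete [17]. Let the graph have left vertices $u=1,\dots,n$, right vertices $v=1,\dots,n$, and $d\le n^2$ edges, and let $\mu$ be its number of perfect matchings. We may assume that $n$ is large and that each left vertex $u$ has degree $d_u\ge1$. Put

$$M:=2^n,\qquad K:=M^{\lceil3/\eta\rceil n},\qquad T:=\sum_{u=1}^nKM^u+\sum_{v=1}^nM^v.$$

Give the edge $e=(u,v)$ the weight $a_e:=KM^u+M^v$, and let

$$Z:=\sum_ea_e\xi_e-T.$$

We also need a *reference instance*, which will cancel the unknown constants. At every left vertex $u$, redirect one edge to the right vertex with the same number $u$, giving it weight $KM^u+M^u$. Detach the other $d_u-1$ edges from their right ends and give them weight $KM^u$. Keep $T$ unchanged.

In either instance, a perfect matching is a set of edges meeting each of the $2n$ vertices exactly once. The reference instance has exactly one. What follows applies to both instances.

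Condition on the mixture component $\nu(e)$ used by each $\xi_e$, and write $y_e:=s_{\nu(e)}$. The vector $y$ has probability $\pi_y:=\prod_e\pi_{\nu(e)}$, and given $y$,

$$Z=\tau_y+W_y,\qquad\tau_y:=\sum_ea_ey_e-T,$$

where $W_y$ is a weighted sum of $d$ independent regular variables. In particular, $G_y(t):=\mathrm{Prob}\{W_y>t\}$ satisfies (2.2).

**Lemma 4.1** *For large $n$, we have $\tau_y=0$ if $y$ is the incidence vector of a perfect matching, and $|\tau_y|\ge2$ otherwise.*

**Proof.** Let $R_u$ and $R'_v$ be the sums of the $y_e$ over the edges at the left vertex $u$ and at the right vertex $v$. Then

$$\tau_y=\sum_uKM^u(R_u-1)+\sum_vM^v(R'_v-1).$$

A vertex sum equals $1$ exactly when one of its terms is $1$ and the others are $0$. Otherwise its distance from $1$ lies in $[\rho,ns_r]$, where $\rho:=\min\{1,s_3-1\}$, or $\rho:=1$ if $r=2$.

The multipliers $KM^u$ and $M^v$ are distinct positive powers of $M$. If $M^k$ is the largest one with a nonzero coefficient, then $|\tau_y|\ge M^{k-1}(\rho M-2ns_r)\ge2$. ■

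Next we isolate the terms with $\tau_y=0$. Put

$$q:=n^5,\qquad Y:=2\Lambda(q+1)^{\sigma+1},\qquad D:=36q^2+Y,\qquad\Omega:=D^2,$$

with $\Lambda$ as in (2.2). All these integers are polynomially bounded in $n$.

Let $w$ be the even function which equals $1$ on $[-1/2,1/2]$, vanishes outside $[-1,1]$, and on $[1/2,1]$ is given by

$$w(t):=\frac{\int_t^1(s-1/2)^q(1-s)^q\,ds}{\int_{1/2}^1(s-1/2)^q(1-s)^q\,ds}.$$

This is a $C^q$ piecewise polynomial of degree at most $3q$ with values in $[0,1]$. Markov's inequality for derivatives of polynomials gives $|w^{(k)}|\le(36q^2)^k$ for $k\le q$. Define

$$J:=\mathbb E\big[w(Z)e^{\mathrm i\Omega Z}\big].$$

**Lemma 4.2** *For large $n$,*

$$\Big|J-\sum_{y:\,\tau_y=0}\pi_y\,\mathbb Ee^{\mathrm i\Omega W_y}\Big|\le2^{-q}.$$

**Proof.** Outside the origin, $W_y$ has density $-G_y'$. The difference in question therefore equals $\sum_y\pi_y\int\psi_y(t)e^{\mathrm i\Omega t}dt$, where

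$$\psi_y(t):=\begin{cases}(1-w(t))\,G_y'(t),&\tau_y=0,\\-w(t)\,G_y'(t-\tau_y),&|\tau_y|\ge2.\end{cases}$$

In both cases the argument $s$ of $G_y'$ satisfies $|s|\ge1/2$ on the support of $\psi_y$. By (2.2),

$$|G_y^{(k+1)}(s)|\le Y^{k+1}|2s|^{-k-1},\qquad0\le k\le q.$$

The Leibniz rule gives $|\psi_y^{(q)}|\le D^{q+1}$ on $[-1,1]$. In the second case this segment contains the support. In the first case $\psi_y$ vanishes on $[-1/2,1/2]$, and the integral of $|\psi_y^{(q)}|$ over $|t|>1$ is at most $Y^{q+1}$. So $\|\psi_y^{(q)}\|_1\le2D^{q+1}$ in both cases.

The lower derivatives of $\psi_y$ vanish at infinity. Integrating by parts $q$ times bounds each integral by $2D^{q+1}\Omega^{-q}=2D^{1-q}\le2^{-q}$. ■

We can now prove the hardness result.

**Theorem 4.1** *Under* B1 *and* B2*, the quantities $p(z)$ and $\mathrm{VaR}_{1-\alpha}(Z)$ are #P-hard. If $P$ has a finite mean, so is $\mathrm{CVaR}_{1-\alpha}(Z)$.*

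**Proof.** $1^0$. Let the edge $e$ have left end $u$. Then $1\le a_e/(KM^u)\le1+M^{-2n}$ and $(a_e\Omega)^{-\eta}\le M^{-3n}$. By B2,

$$\mathbb Ee^{\mathrm i\Omega a_e\zeta_\nu}=b_\nu(KM^u\Omega)^{-\gamma_\nu}\big(1+O(M^{-2n})\big),\qquad\nu=1,2.$$

A perfect matching uses, at the vertex $u$, component $2$ once and component $1$ exactly $d_u-1$ times. Hence every perfect matching $y$ of either instance satisfies

$$\pi_y\,\mathbb Ee^{\mathrm i\Omega W_y}=\Theta\big(1+O(n^2M^{-2n})\big)$$

with one and the same number

$$\Theta:=\prod_{u=1}^n\big[\pi_2b_2(KM^u\Omega)^{-\gamma_2}\big]\big[\pi_1b_1(KM^u\Omega)^{-\gamma_1}\big]^{d_u-1}.$$

Since $d\le n^2$ and $\log(KM^n\Omega)=O(n^2)$, we have $|\Theta|\ge2^{-O(n^4)}$. Thus $2^{-q}\le|\Theta|M^{-2n}$ for large $n$.

Let $\widetilde J$ and $\widetilde J_0$ approximate $J$ within $2^{-q}$ for the given instance and the reference instance, respectively. Lemmas 4.1 and 4.2, together with $\mu\le n!\le M^n$, give

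$$\widetilde J=\Theta\big(\mu+O(n^2M^{-n})\big),\qquad\widetilde J_0=\Theta\big(1+O(n^2M^{-2n})\big).$$

So $\mu$ is the integer nearest to $\widetilde J/\widetilde J_0$.

$2^0$. It remains to compute $J$ within $2^{-q}$. With $G(t):=\mathrm{Prob}\{Z>t\}$,

$$J=\int_{-1}^1\big(w'(t)+\mathrm i\Omega w(t)\big)e^{\mathrm i\Omega t}G(t)\,dt,\qquad G(t)=\sum_y\pi_yG_y(t-\tau_y).$$

For $|t|\le1$, Lemma 4.1 gives $|t-\tau_y|\ge|t|$ for every $y$. Hence $G$ itself satisfies (2.2) for $0<|t|\le1$.

The region $|t|<2^{-2q}$ contributes at most $2^{1-2q}(36q^2+\Omega)$, which is below $2^{-q-1}$ for large $n$. On the rest we apply Lemmas 2.2 and 2.3. This takes polynomial time and requires polynomially many digits of $G(t)$ at polynomially many rational points with $2^{-2q}\le|t|\le1$. Each $G(t)$ is a value of $p$, so $p$ is #P-hard.

$3^0$. Let $t$ be one of these points. By (2.2) and Lemma 4.1, $G$ has Lipschitz constant at most $2^{2q+1}\Lambda$ within distance $|t|/2$ of $t$.

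Take $\epsilon\le|t|/2$, and let $v$ approximate $\mathrm{VaR}_{1-\alpha}(Z)$ within $\epsilon$. If $v\le t$ then $G(t+\epsilon)\le\alpha$, and if $v>t$ then $G(t-\epsilon)>\alpha$. Bisection in $\alpha$ therefore determines $G(t)$ within $(1+2^{2q+1}\Lambda)\epsilon$. Hence VaR is #P-hard.

Finally,

$$\alpha\,\mathrm{CVaR}_{1-\alpha}(Z)=\int_0^\alpha\mathrm{VaR}_{1-\beta}(Z)\,d\beta.$$

A difference quotient of this function over $[\alpha,\alpha+\delta]$ lies between $\mathrm{VaR}_{1-\alpha-\delta}(Z)$ and $\mathrm{VaR}_{1-\alpha}(Z)$. With $\delta:=\min\{\epsilon,(1-\alpha)/2\}$, an $\epsilon$-approximation of this quotient can replace $v$ in the bisection, at the cost of an additional error $\epsilon$. ■

## 5 The dichotomy

A point is *singular* for $P$ if $P$ has no real analytic density in any neighborhood of it. In particular, atoms are singular. We consider distributions with the following properties, where $f$ denotes the density outside the singular points.

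**A1.** There are finitely many singular points, all rational. For each singular point $s$, each sign and all small $t>0$, the value $f(s\pm t)$ is a finite, possibly empty, sum of terms $t^{\gamma-1}g(t)$, with $\gamma>0$ and $g$ real analytic near $0$.

**A2.** For some positive $L,\sigma,\eta,t_0$, we have $|t^{k+1}f^{(k)}(t)|\le L^{k+1}(k!)^\sigma|t|^{-\eta}$ for all $|t|\ge t_0$ and $k\ge0$.

**A3.** The density is efficiently computable at nonsingular rational points.

Assumption A2 holds automatically when the support is bounded. The next lemma is proved in the Appendix.

**Lemma 5.1** *Let $P$ satisfy* A1 *and* A2*. If it has at most one singular point, it is a rational shift of a regular distribution. Otherwise it satisfies* B1 *and* B2.

Combining it with Theorem 3.1, Proposition 3.1 and Theorem 4.1, we obtain the answer to (?).

**Theorem 5.1** *Let the $\xi_j$ be independent with a fixed common distribution $P$ satisfying* A1–A3*. For the statements on CVaR, assume also that $P$ has a finite absolute moment of some order greater than $1$. The risk level is part of the input.*

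(i) *If $P$ has at most one singular point, then $p(z)$, $\mathrm{CVaR}_{1-\alpha}(Z)$ and, for each fixed $m$, the joint probability* (3.1) *are efficiently computable.*

(ii) *If $P$ has at least two singular points, then $p(z)$, $\mathrm{VaR}_{1-\alpha}(Z)$ and $\mathrm{CVaR}_{1-\alpha}(Z)$ are #P-hard.*

**Corollary 5.1** *Let $P$ satisfy* A1–A3 *and have an even log-concave density. Consider feasible problems* (1.1) *with all $\alpha_l<1/2$; these are convex. Finding an $\epsilon$-solution takes polynomial time if $P$ has at most one singular point, and is #P-hard otherwise, even with one variable and one chance constraint.*

**Proof.** A log-concave distribution has all moments, and by symmetry a unique singular point must be $0$. So the first claim follows from Lemma 5.1 and Proposition 3.1(ii).

For the second, let $W=\sum_jz_j\xi_j$. Minimizing $x$ over a large segment subject to $\mathrm{Prob}\{W-x>0\}\le\alpha$ computes $\mathrm{VaR}_{1-\alpha}(W)$ for $\alpha<1/2$. Symmetry gives the values for $\alpha\ge1/2$, and Theorem 5.1(ii) applies. ■

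**Examples.** Table 1 lists some standard distributions. In the unbounded cases, A2 follows from Cauchy's estimates in sectors around the real axis.

| Singular points | Distributions | Evaluation of $p(z)$ |
|---|---|---|
| none | normal, finite normal mixtures, logistic, Student | polynomial time |
| one | exponential, Laplace, gamma, Weibull, Pareto, normal truncated on one side | polynomial time |
| two or more | uniform, triangular, beta, normal truncated on both sides, nondegenerate distributions on finitely many rationals | #P-hard |

Table 1: The dichotomy for standard distributions with fixed rational parameters.

*Example 1: Laplace and logistic perturbations.* Both densities are even and log-concave. By Corollary 5.1, problem (1.1) with risks below $1/2$ can be solved to any accuracy in polynomial time, without a conservative approximation.

*Example 2: log-normal returns.* In the portfolio model of [16, section 5], the returns are linear combinations of independent log-normal variables, which are discretized there before the Bernstein approximation is applied. The log-normal density violates A1 at the origin, but it satisfies the sector condition following (2.1). Its constants are uniform when the parameters are rational and range over a fixed compact set with variances bounded away from zero. By Theorem 3.1 and Proposition 3.1(i), the violation probability in this model is efficiently computable, and its CVaR approximation can be solved in polynomial time.

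*Example 3: bounded perturbations.* The endpoints of a bounded support are singular. Hence every nondegenerate bounded distribution satisfying A1 is hard. Now take the density proportional to $\exp\{-1/(1-t^2)\}$ on $(-1,1)$. It obeys the classical bound $|f^{(k)}|\le C^{k+1}(k!)^2$, so it is regular with $\sigma=2$. It is also even and log-concave, and all results of section 3 apply to it despite its two singular points. Thus the restriction to power type singularities in A1 cannot simply be dropped.

**Remark 5.1** These results concern high accuracy computation, as does the hardness theorem attached to [16]. The reduction uses weights and accuracies with polynomially many digits, so it is compatible with algorithms polynomial in $1/\epsilon$. It also varies $\alpha$, and we have not proved hardness at a fixed risk level. The degree of the polynomial in Theorem 3.1 has not been optimized, and we make no claim about practical speed.

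## Appendix

**Proof of Lemma 5.1.** $1^0$. Let $s_1<\dots<s_r$ be the singular points. If there are none, put $r=1$ and $s_1=0$.

Choose smooth functions $\chi_1,\dots,\chi_r\ge0$ with sum $1$, such that $\chi_\nu=1$ near $s_\nu$, each $\chi_\nu$ is constant near $+\infty$ and near $-\infty$, and $|\chi_\nu^{(k)}|\le C^{k+1}(k!)^2$. They can be built from shifted and rescaled primitives of the density in Example 3. For $r=1$ take $\chi_1\equiv1$.

Put $\pi_\nu:=\int\chi_\nu\,dP$. This is positive, since every neighborhood of a singular point has positive mass. Let $s_\nu+\zeta_\nu$ have distribution $\pi_\nu^{-1}\chi_\nu P$. Then $P$ is the mixture of these distributions.

Fix $\nu$ and shift $s_\nu$ to the origin. The only possible atom of $\zeta_\nu$ is at $0$. We check (2.1) for $\chi_\nu f$ in three regions.

- Near $0$, Cauchy's estimate in the disc of radius $t/2$ centered at $t>0$ bounds the $k$-th derivative of $t^{\gamma-1}g(t)$ by $C\,2^kk!\,t^{\gamma-1-k}$. By A1, this gives (2.1) on both sides of $0$.
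- On a compact part of the support of $\chi_\nu$ not containing $0$, the function $f$ is analytic, so $|f^{(k)}|\le C^{k+1}k!$. The Leibniz rule gives (2.1) with $\sigma=2$.
- Near infinity, $\chi_\nu$ is constant and A2 applies. The shift changes only the constants.

Hence all $\zeta_\nu$ are regular, with suitable common constants. This proves the first claim, and B1 when $r\ge2$.

$2^0$. Let $r\ge2$. Expanding the functions $g$ from A1 in Taylor series, we get convergent expansions

$$f(\pm t)=\sum_\gamma c_\gamma^\pm t^{\gamma-1}\qquad(t>0\text{ small}).$$

The coefficients are real, the exponents $\gamma$ are positive, and only finitely many exponents lie below any given bound.

Let $\chi$ be an even, smooth, compactly supported function equal to $1$ near $0$. For every $\gamma>0$ and every positive integer $A$ we have the classical formula [6, section 2.8]

$$\int_0^\infty\chi(t)t^{\gamma-1}e^{\pm\mathrm i\omega t}dt=\Gamma(\gamma)e^{\pm\mathrm i\pi\gamma/2}\omega^{-\gamma}+O(\omega^{-A}),\qquad\omega\to+\infty.$$

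Subtract from $\chi_\nu f$ the terms with $\gamma\le A$, each multiplied by $\chi$. The derivatives of the remainder of order less than $A$ tend to zero at $0$ and at infinity, and its $A$-th derivative is integrable. After $A$ integrations by parts, its Fourier transform is $O(\omega^{-A})$. Therefore

$$\pi_\nu\,\mathbb Ee^{\mathrm i\omega\zeta_\nu}=P(\{0\})+\sum_{\gamma\le A}\Gamma(\gamma)\,\beta_\gamma\,\omega^{-\gamma}+O(\omega^{-A}), \tag{A.1}$$

where

$$\beta_\gamma:=(c_\gamma^++c_\gamma^-)\cos\frac{\pi\gamma}2+\mathrm i\,(c_\gamma^+-c_\gamma^-)\sin\frac{\pi\gamma}2.$$

$3^0$. If $\gamma$ is not an integer, $\beta_\gamma=0$ forces $c_\gamma^+=c_\gamma^-=0$. If $\gamma$ is an integer, it forces $c_\gamma^-=(-1)^{\gamma-1}c_\gamma^+$. So if all $\beta_\gamma$ vanish, $f$ is given by a single convergent power series on both sides of $0$.

Since $0$ is singular, either $P(\{0\})>0$ or some $\beta_\gamma$ is nonzero. In the first case put $\gamma_\nu:=0$. Otherwise let $\gamma_\nu$ be the least $\gamma$ with $\beta_\gamma\ne0$. Formula (A.1) with $A\ge\gamma_\nu+1$ now gives (4.1) with $b_\nu\ne0$ and some $\eta>0$. This proves B2. ■
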